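\documentclass{amsart}
\usepackage{mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\oF}{\overline{F}}

\begin{document}

\title[Sharp constants in continuity theorems]{Sharp constants in the lack-of-memory inequality and in the continuity theorems for the $M/M/1/n$ queueing system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let all residual life distributions of a distribution $F$ be within $\epsilon$ of $F$ in the uniform metric. By a theorem of Azlarov and Volodin, $F$ is then within $2\epsilon$ of the exponential distribution $E_\mu$ with the same mean. We prove that the best possible bound is $\epsilon$, for every $0<\epsilon<1$. For the mixture $B=pF+(1-p)E_\mu$, Abramov's bound $5\epsilon$ on the distance between $B$ and its residual life distributions is replaced by $(2-p)\epsilon$, which is exact for $\epsilon<\frac12$. We then consider the number of losses in a busy period of the $M/GI/1/n$ queue with service time distribution $B$. Without any ageing assumption, we bound it stochastically on both sides by random sums over Galton--Watson processes with perturbed geometric offspring laws. For fixed $p$ and $\epsilon\to0$, the least perturbation that serves for all such $F$, all loads and all buffer sizes is $p\epsilon(1+o(1))$ on each side. For the upper bound it is never less than $\epsilon^2/4$, however small $p$ is.
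\end{abstract}
\maketitle

\section{Introduction}

\subsection{Background, the problem and earlier work}
A service time that nearly lacks memory is often modelled as exponential. The guarantee behind this step is only as good as the constants in the corresponding continuity theorem. This paper determines how small several of these constants can be.

Let $F$ be a distribution function on $[0,\infty)$ with mean $1/\mu\in(0,\infty)$. Write $\oF=1-F$, $\oF_y(x)=\oF(x+y)/\oF(y)$, $E_\mu(x)=1-\e^{-\mu x}$, and
$$
\mathscr{D}(F)=\sup_{x,y\ge0}|F_y(x)-F(x)|,\qquad
\mathscr{K}(F,G)=\sup_x|F(x)-G(x)|.
$$
Whenever $F_y$ appears, $y$ is restricted by $\oF(y)>0$.

For continuous $F$ with $\mathscr{D}(F)\le\epsilon$, Hoang Huu Nhu \cite{Nhu} found an exponential distribution within $2\sqrt\epsilon$ of $F$. The subject was developed by Azlarov \cite{Az}, and the book of Azlarov and Volodin \cite{AV} gives
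\begin{equation}\label{AV}
\mathscr{K}(F,E_\mu)\le2\epsilon .
\end{equation}
Abramov \cite[Lemma 3.1]{Ab} removed the factor 2 when $F$ is NBU ($\oF_y\le\oF$ for all $y$) or NWU ($\oF_y\ge\oF$ for all $y$). For general $F$ we know of no improvement on \eqref{AV}, which is also the form quoted in \cite{Ab3}.

In \cite{Ab} these estimates are applied to the number $L_n$ of customers lost in a busy period of the $M/GI/1/n$ queue, which has $n$ waiting places, arrival rate $\lambda$ and service time distribution $B$. Building on the NBU and NWU inequalities of \cite{Ab2}, that paper compares $L_n$ with random sums over Galton--Watson processes.

\subsection{Conditions on the service time distribution}
Throughout, $0<p\le1$ and $0<\epsilon<1$. The conditions are named as in \cite{Ab}.

\smallskip
$\bullet$ \textit{Condition (A)}. $B=pF+(1-p)E_\mu$, where $F(0)=0$, $F$ has mean $1/\mu$, and $\mathscr{D}(F)\le\epsilon$.

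\smallskip
$\bullet$ \textit{Condition (B)}. Condition (A) holds, and $F$ is NBU or NWU.

\smallskip
$\bullet$ \textit{Condition (C)}. Condition (A) holds with $p=1$, and $F$ is NBU.

\smallskip
Conditions (D) and (E) of \cite{Ab}, which require a least residual life distribution, will not be needed. Put
$$
\beta=\widehat B(\lambda)=\int_0^\infty\e^{-\lambda x}\dd B(x),\qquad q=1-\beta,\qquad g^*(z)=\frac{\beta}{1-qz},
$$
and, for real $\delta$ and $0\le z\le1$,
\begin{equation}\label{gd}
g_\delta(z)=g^*(z)+\delta\,[1-zg^*(z)]=\beta+\delta+(q-\delta)zg^*(z).
\end{equation}
Then $g_\delta(1)=1$ and $g_\delta'(1)=(q-\delta)/\beta$. For $-\beta\le\delta\le q$, this is the generating function of a geometric law whose mass at zero has been changed by $\delta$. These are the laws produced by the level crossing argument of \cite{Ab}. They decrease stochastically in $\delta$.

The bounds in question have the form
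\begin{equation}\label{two}
\sum_{i=1}^{X_n}\varsigma_i\le_{st}L_n\le_{st}\sum_{i=1}^{Y_n}\upsilon_i\qquad\text{for all }n\ge0 .
\end{equation}
Here $X$ and $Y$ are Galton--Watson processes with one ancestor and offspring generating functions $g_X$ and $g_Y$. The terms of each sum are independent identically distributed nonnegative integer random variables with finite positive mean, independent of the process. None of these laws depends on $n$.

Call $\delta\ge0$ \emph{admissible from below} for $(B,\lambda)$ if the left inequality holds for some such $X$ and $\varsigma_i$ with $g_X\le g_\delta$ on $[0,1]$. Call it \emph{admissible from above} if the right inequality holds for some such $Y$ and $\upsilon_i$ with $g_Y\ge g_{-\delta}$ on $[0,1]$. Increasing $\delta$ preserves admissibility. Let $\Delta_-(p,\epsilon)$ and $\Delta_+(p,\epsilon)$ be the infima of the numbers admissible from below and from above, respectively, for all $\lambda>0$ and all $B$ satisfying Condition (A).

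\subsection{Discussion of the results}
We first show that
$$
\mathscr{K}(F,E_\mu)\le\mathscr{D}(F)
$$
with no assumption on the shape of $F$, and that this is best possible. The classical proof of \eqref{AV} cannot give a constant below 2 (Remark \ref{old}).

Under Condition (A), \cite{Ab} bounds $\mathscr{D}(B)$ by $5\epsilon$, and by $2\epsilon$ when $p=\frac12$. We obtain $(2-p)\epsilon$ and show that it is exact for every $p$ and every $\epsilon<\frac12$.

The main theorems of \cite{Ab} give the left side of \eqref{two} with
\begin{equation}\label{loose}
g_X(z)\le g^*(z)+C\epsilon\,[1+zg^*(z)],
\end{equation}
where $C=5$, $3$ and $1$ under Conditions (A), (B) and (C). For $p=\frac12$ the first two constants become $2$ and $\frac32$. The right side of \eqref{two} is obtained there only under Condition (C). Note that $g_X\le g_{C\epsilon}$ is stronger than \eqref{loose}. Under Condition (A) alone we prove
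\begin{align}
(1-o(1))\,p\epsilon&\le\Delta_-(p,\epsilon)\le\frac{1+\epsilon}{1+p\epsilon}\,p\epsilon,\label{res1}\\
\max\{p\epsilon,\ \epsilon^2/4\}&\le\Delta_+(p,\epsilon)\le\min\{(2-p)\epsilon,\ p\epsilon+100\epsilon^2\},\label{res2}
\end{align}
where $o(1)\to0$ as $\epsilon\to0$, uniformly in $p$. So the first-order constant for the queue is $p$. For $p<1$ it is smaller than the constant $2-p$ that the best estimate of $\mathscr{D}(B)$ would supply.

Optimality here refers to the worst case over the load. We do not determine the best constants for a fixed load, or the best bound on $\mathscr{D}(B)$ under Condition (B). For the weaker requirement \eqref{loose}, we show only that the best $C$ lies asymptotically between $p/5$ and $p$.

\subsection{Plan of the paper and methods}
Section 2 proves the sharp form of \eqref{AV} by comparing $\oF$ with an exponential function at two symmetric points at once. Section 3 proves the upper estimates in \eqref{res1} and \eqref{res2} by comparing the whole law of the number of arrivals in a service with a modified geometric law. Section 4 proves the lower estimates from the growth rate of $\E L_n$. The lemmas on the embedded Markov chain are proved in Appendices A and B.

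\section{The distance to the exponential distribution}

In this section $S=\oF$, and an atom at zero is allowed unless Condition (A) is assumed. The assumption $\mathscr{D}(F)\le\epsilon$ means that
\begin{equation}\label{fe}
|S(x+y)-S(x)S(y)|\le\epsilon S(y),\qquad x,y\ge0 .
\end{equation}
The first lemma is an iteration of the kind introduced by Hyers \cite{Hy}.

\begin{lem}\label{iter}
Under \eqref{fe}, $(S(s)-\epsilon)_+^{1/s}\le(S(x)+\epsilon)^{1/x}$ for all $s,x>0$.
\end{lem}

\begin{proof}
Let $k\ge1$ and $l=\lfloor ks/x\rfloor$. Repeated use of \eqref{fe} and the monotonicity of $S$ give
$$
(S(s)-\epsilon)_+^k\le S(ks)\le S(lx)\le(S(x)+\epsilon)^l .
$$
Raise this to the power $1/(ks)$ and let $k\to\infty$.
\end{proof}

This places $S$ within $\epsilon$ of some exponential function, but does not identify its rate with $\mu$. The next lemma does so. It shows that the errors at $s$ and $x-s$, taken together, have a definite sign.

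\begin{lem}\label{pair}
Assume \eqref{fe}. Let $x>0$ and $\sigma\in\{1,-1\}$, and suppose that $w=S(x)+\sigma\epsilon$ lies in $(0,1)$. Then
$$
\sigma\big[S(s)+S(x-s)\big]<\sigma\big[w^{s/x}+w^{1-s/x}\big],\qquad0<s<x .
$$
\end{lem}

\begin{proof}
Put $u=S(s)$, $v=S(x-s)$, $u_0=w^{s/x}$, $v_0=w^{1-s/x}$, and
$$
\alpha=\sigma(u-u_0),\qquad\alpha'=\sigma(v-v_0).
$$
Lemma \ref{iter} gives $\alpha\le\epsilon$ and $\alpha'\le\epsilon$; for $\sigma=-1$ it is used with its two arguments interchanged. By symmetry we may assume $\alpha\ge\alpha'$.

Suppose that $\alpha+\alpha'\ge0$. Then $\alpha\ge0$ and
$$
\sigma(uv-u_0v_0)=\alpha v+\alpha'u_0\ge\alpha(v-u_0).
$$
On the other hand $u_0v_0=S(x)+\sigma\epsilon$, so \eqref{fe} gives
$$
\sigma(uv-u_0v_0)=\sigma(uv-S(x))-\epsilon\le-\epsilon(1-v).
$$
Combining these, we get
$$
\alpha(1-u_0)+(\epsilon-\alpha)(1-v)\le0 .
$$
Both terms are nonnegative and $u_0<1$. Hence $\alpha=0$, and then $v=1$. But $-\alpha\le\alpha'\le\alpha$ forces $\alpha'=0$, that is, $v=v_0<1$. This contradiction proves $\alpha+\alpha'<0$.
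\end{proof}

Two elementary families with mean 1 serve as examples here and in Section 4. The first is
\begin{equation}\label{shift}
\oF(x)=\e^{-(x-d)_+/(1-d)},\qquad\text{where }0<d<1,\quad 1-\e^{-d/(1-d)}=\epsilon .
\end{equation}
Since $\e^{-x/(1-d)}\le\oF_y(x)\le\oF(x)$, with equality on the left for $y\ge d$, this $F$ is NBU and $\mathscr{D}(F)=\epsilon$. Also $d/\epsilon\to1$ as $\epsilon\to0$. The second family is
\begin{equation}\label{hyper}
\oF(x)=\epsilon\e^{-Kx}+(1-\epsilon)\e^{-\gamma x},\qquad K>1,\quad\gamma=\frac{1-\epsilon}{1-\epsilon/K}<1 .
\end{equation}
Each $F_y$ is a mixture of the same two exponentials, with the first weight in $(0,\epsilon]$. So this $F$ is NWU and $\mathscr{D}(F)\le\epsilon$.

\begin{thm}\label{main}
If $F$ has mean $1/\mu$ and $\mathscr{D}(F)\le\epsilon$, then $|\oF(x)-\e^{-\mu x}|<\epsilon$ for every $x>0$, and
$$
\mathscr{K}(F,E_\mu)\le\epsilon .
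$$
For each $\epsilon\in(0,1)$ this bound is best possible, even among continuous NWU distributions.
\end{thm}

\begin{proof}
Fix $x>0$ and $\sigma=\pm1$, and let $w=S(x)+\sigma\epsilon$. We must show that $\sigma(w-\e^{-\mu x})>0$. This is clear if $w\notin(0,1)$, so let $0<w<1$.

By \eqref{fe}, $\sigma[S(x+y)-wS(y)]\le0$ for all $y\ge0$. Integration over $y$ gives the first inequality below, and integration of Lemma \ref{pair} over $s$ gives the second:
$$
\sigma\,\frac{1-w}{\mu}\le\sigma\int_0^xS(s)\dd s<\sigma\int_0^xw^{s/x}\dd s=\sigma\,\frac{(1-w)x}{\log(1/w)} .
$$
Thus $\sigma\log(1/w)<\sigma\mu x$, as required. The point $x=0$ is covered by right continuity.

For \eqref{hyper} we have $F(K^{-1/2})-E_1(K^{-1/2})\to\epsilon$ as $K\to\infty$, which proves the last assertion.
\end{proof}

The constant 1 cannot be lowered in the class NBU either, because \eqref{shift} has $\mathscr{K}(F,E_1)\ge1-\e^{-d}\sim\epsilon$ as $\epsilon\to0$.

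\begin{rem}\label{old}
The proof of \eqref{AV} reproduced in \cite[Appendix B]{Ab} uses \eqref{fe} only through its integrated form $|\mu\int_x^\infty S-S(x)|\le\epsilon$. Under that weaker hypothesis the constant 2 is needed. Take $\epsilon<\frac12$ and define $R$ by $\e^{\epsilon-R}=2\epsilon$. Let $S(x)=\min\{1,\e^{\epsilon-x}\}$ on $[0,R)$, $S=\epsilon^2$ on $[R,R+1/\epsilon)$, and $S=0$ afterwards. The mean is 1. The difference $\int_x^\infty S-S(x)$ equals $-\min\{x,\epsilon\}$ for $x<R$ and lies in $[-\epsilon^2,\epsilon]$ for $x\ge R$. Yet $\e^{-R}-S(R)=2\epsilon\e^{-\epsilon}-\epsilon^2\sim2\epsilon$.
\end{rem}

\begin{thm}\label{mix}
Under Condition (A), $\mathscr{D}(B)\le(2-p)\epsilon$. For every $p$ and every $\epsilon<\frac12$, the supremum of $\mathscr{D}(B)$ under Condition (A) equals $(2-p)\epsilon$.
\end{thm}

\begin{proof}
As observed in \cite{Ab},
$$
B_y=r_yF_y+(1-r_y)E_\mu,\qquad r_y=\frac{p\oF(y)}{p\oF(y)+(1-p)\e^{-\mu y}},
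$$
where the term with $F_y$ is absent if $\oF(y)=0$. Hence
$$
B_y-B=r_y(F_y-F)+(r_y-p)(F-E_\mu).
$$
By Theorem \ref{main}, the absolute value is at most $(r_y+|r_y-p|)\epsilon\le(2-p)\epsilon$.

Now let $\epsilon<\frac12$. Take $\eta\in(0,1)$ so small that $(1-2\epsilon)^\eta\ge1-\epsilon$ and that $R=1/\eta$ satisfies $\e^{1-R}\le\epsilon$. Define
$$
\oF(x)=\e^{-x}\,\big(1-\epsilon\mathbf{1}\{x\ge\eta^2\}\big)\,(1-2\epsilon)^{\min\{1,\,(x-R)_+/\eta\}} .
$$
For $x\ge R-1$, both $\oF(x)$ and $\oF_y(x)$ lie in $[0,\epsilon]$. For $x<R-1$, the interval $(y,y+x]$ cannot both contain $\eta^2$ and meet $[R,R+\eta]$. In this range, therefore,
\begin{align*}
\e^x\oF(x)&=1,&\e^x\oF_y(x)&\in[1-\epsilon,1]&&\text{if }x<\eta^2,\\
\e^x\oF(x)&=1-\epsilon,&\e^x\oF_y(x)&\in[1-2\epsilon,1]&&\text{if }x\ge\eta^2 .
\end{align*}
Thus $\mathscr{D}(F)\le\epsilon$. As $\eta\to0$, the mean $1/\mu$ tends to $1-\epsilon$, so $\oF(R)\e^{\mu R}\to\infty$ and $r_R\to1$. Moreover $F_R(\eta)\to2\epsilon$, $F(\eta)\to\epsilon$ and $E_\mu(\eta)\to0$. Hence $B_R(\eta)-B(\eta)\to(2-p)\epsilon$.
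\end{proof}

\section{Two-sided bounds for the number of losses}

Assume Condition (A). Let $\Gamma_k$ be the $k$th point of a Poisson process of rate $\lambda$. For a distribution $H$ put $t_0(H)=1$ and $t_k(H)=\E\overline H(\Gamma_k)$, $k\ge1$. This is the probability of at least $k$ arrivals in a time with law $H$. Write
$$
b=\frac{\lambda}{\lambda+\mu},\qquad f=t_1(F),\qquad a_-=\inf_yt_1(F_y),\qquad a_+=\sup_yt_1(F_y).
$$
Then $t_k(B)=pt_k(F)+(1-p)b^k$ and $q=pf+(1-p)b$. Define $\varsigma$ and $\upsilon$ by
\begin{equation}\label{term}
\begin{aligned}
\Pr\{\varsigma\ge k\}&=\min\{b^k,\ \inf\nolimits_yt_k(F_y)\},\\
\Pr\{\upsilon\ge k\}&=\max\{b^k,\ \sup\nolimits_yt_k(F_y)\},
\end{aligned}
\end{equation}
omitting $b^k$ if $p=1$. This $\varsigma$ is stochastically at least as large as the summands used in the lower bounds of \cite{Ab}.

Since $\oF_y\ge\oF-\epsilon$, which is positive near zero, we have $a_->0$ and $\E\varsigma>0$. The function $U=\sup_y\oF_y$ is nonincreasing and satisfies
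\begin{equation}\label{U}
U(x+x')\le U(x)U(x'),\qquad U\le\oF+\epsilon .
\end{equation}
So $U$ decays exponentially. It follows that $a_+<1$ and $\E\upsilon\le\lambda/\mu+\lambda\int_0^\infty U<\infty$.

\begin{lem}\label{est}
Under Condition (A):

{\rm(a)} $f-\epsilon\le a_-\le f\le a_+\le f+\epsilon$, and $fa_-^{k-1}\le t_k(F)\le fa_+^{k-1}$ for $k\ge1$;

{\rm(b)} $t_j(B)\Pr\{\varsigma\ge k\}\le t_{j+k}(B)\le t_j(B)\Pr\{\upsilon\ge k\}$ for $j,k\ge0$;

{\rm(c)} $|f-b|\le\epsilon b$;

{\rm(d)} $a_+\ge b$, and $a_+\le(1+13\epsilon)b$ if $\epsilon\le\frac1{50}$.
\end{lem}

\begin{proof}
Parts (a) and (b) follow from $F_0=F$, $|F_y-F|\le\epsilon$ and the identity
$$
t_{j+k}(F)=\E\big[\oF(\Gamma_j)\,t_k(F_{\Gamma_j})\big],\qquad j\ge1 .
$$

For (c), multiply \eqref{fe} by $\mu\lambda\e^{-\lambda x}$ and integrate over $x$ and $y$. This gives $|1-\mu f/\lambda-f|\le\epsilon$, which is $|1-f/b|\le\epsilon$.

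Next, $\sum_{k\ge1}b^k=\lambda/\mu=\sum_{k\ge1}t_k(F)\le\sum_{k\ge1}a_+^k$, so $a_+\ge b$. For the last claim, scale time so that $\mu=1$, and put $\theta=2\e\epsilon$. For $x>0$ and $k=\lceil x\rceil$, Theorem \ref{main} and \eqref{U} give
$$
U(x)\le(\e^{-x/k}+2\epsilon)^k\le\e^{-x}(1+\theta)^k\le\e^{\theta-(1-\theta)x}.
$$
Hence $a_+\le\lambda\e^\theta/(\lambda+1-\theta)\le b(1-\theta)^{-2}$. The convex function $(1-2\e\epsilon)^{-2}$ equals $1$ at $\epsilon=0$ and is less than $1.26$ at $\epsilon=\frac1{50}$, so it is at most $1+13\epsilon$ in between.
\end{proof}

We shall use the embedded chain of the queue with a general input law. Let $A_1,A_2,\ldots$ be independent nonnegative integer random variables with $\Pr\{A_m\ge k\}=T_k$, where $T_1=q$. For $n\ge1$ put
\begin{equation}\label{chain}
Q_0=1,\qquad Q_m=\min\{Q_{m-1}+A_m,\ n+1\}-1,
\end{equation}
and stop the chain when it reaches 0. Let $N_n[T_k]$ be the number of $m\ge1$ with $Q_m=n$. It counts the services during which the system fills.

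The next two lemmas are essentially known. The first is a form of the level crossing argument of \cite{Ab,Ab2}. The second is a form of Tak\'acs' formula for the maximum queue length; see \cite{CT}, and \cite{La} for the geometric law in a branching setting. Proofs are included in Appendix A.

\begin{lem}\label{cross}
{\rm(a)} If $T_k\le T_k'$ for all $k$, then $N_n[T_k]\le_{st}N_n[T_k']$.

{\rm(b)} With $N=N_n[t_k(B)]$ and independent copies of the variables \eqref{term}, independent of $N$,
$$
\sum_{i=1}^N\varsigma_i\le_{st}L_n\le_{st}\sum_{i=1}^N\upsilon_i .
$$

{\rm(c)} For $0<c<1$, $N_n[qc^{k-1}]$ is distributed as the size of the $n$th generation of a branching process in which the ancestor has offspring generating function $g_0=g^*$ and all other individuals have $g_{q-c}$.
\end{lem}

\begin{lem}\label{law}
Let $N_n=N_n[T_k]$, $e_0=1$, $e_n=\E N_n$ and $V_n=e_0+\dots+e_n$. For $n,k\ge1$,
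\begin{gather}
\Pr\{N_n\ge k\}=\frac{e_n}{V_n}\Big(1-\frac1{V_n}\Big)^{k-1},\label{geo}\\
e_n=T_n+\sum_{j=1}^nT_je_{n+1-j}.\label{ren}
\end{gather}
\end{lem}

For the upper bound we need to replace a mixture of two geometric tails by a single tail. Termwise comparison would force us to take the larger of the two ratios. The next lemma, proved in Appendix B, shows that their average suffices up to a second-order correction.

\begin{lem}\label{avg}
Let $0<b\le a<1$, $0<r\le1$ and $\bar c=ra+(1-r)b$. There is $c\in[\bar c,a]$ with $c-\bar c\le(a-b)^2/(4qb)$ such that
$$
N_n\big[q(ra^{k-1}+(1-r)b^{k-1})\big]\le_{st}N_n[qc^{k-1}]\qquad\text{for all }n\ge1 .
$$
\end{lem}

\begin{thm}\label{bounds}
Under Condition (A), for every $\lambda>0$, both inequalities \eqref{two} hold with the summands \eqref{term} and with $g_X=g_{\delta_-}$, $g_Y=g_{-\delta_+}$, for some $\delta_-\in[0,q)$ and $\delta_+\in[0,\beta)$ satisfying
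$$
\delta_-\le\frac{1+\epsilon}{1+p\epsilon}\,p\epsilon\le\epsilon,\qquad
\delta_+\le\min\{(2-p)\epsilon,\ p\epsilon+100\epsilon^2\}.
$$
\end{thm}

\begin{proof}
The case $n=0$ is Lemma \ref{est}(b) with $j=0$, so let $n\ge1$. Put $r=pf/q$. Lemma \ref{est}(c) and a direct calculation give
\begin{equation}\label{r}
r\le\frac{p(1+\epsilon)}{1+p\epsilon},\qquad rf+(1-r)b=q+\frac{p(1-p)(f-b)^2}{q}.
\end{equation}

\emph{The lower bound.} Let $c=ra_-+(1-r)b$. By Lemma \ref{est}(a) and Jensen's inequality,
$$
t_k(B)\ge q\big(ra_-^{k-1}+(1-r)b^{k-1}\big)\ge qc^{k-1}.
$$
Since $a_-\ge f-\epsilon$, \eqref{r} gives $c\ge q-r\epsilon$. Thus $\delta_-=(q-c)_+$ satisfies the stated estimate. By Lemma \ref{cross}(a) and (c),
$$
N_n[t_k(B)]\ge_{st}N_n[q(q-\delta_-)^{k-1}]\ge_{st}X_n,
$$
because the ancestor's law $g_0$ is stochastically at least $g_{\delta_-}$. Now apply Lemma \ref{cross}(b).

\emph{The upper bound.} Here $t_k(B)\le q(ra_+^{k-1}+(1-r)b^{k-1})$. Take $\bar c$ and $c$ from Lemma \ref{avg} with $a=a_+$, and put $\delta_+=(c-q)_+$. Lemmas \ref{cross} and \ref{avg} give
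$$
N_n[t_k(B)]\le_{st}N_n[q(q+\delta_+)^{k-1}]\le_{st}Y_n,
$$
and hence the right side of \eqref{two}. It remains to estimate $c-q$. First,
$$
c-q\le f+\epsilon-q=\epsilon+(1-p)(f-b)\le(2-p)\epsilon .
$$
For $\epsilon\ge\frac1{50}$ this is at most $100\epsilon^2$. For $\epsilon<\frac1{50}$, we use $q\ge(1-\epsilon)b$, \eqref{r} and Lemma \ref{est} to get
$$
\bar c-q\le r\epsilon+\frac{\epsilon^2}{4(1-\epsilon)}\le p\epsilon+2\epsilon^2,\qquad
c-\bar c\le\frac{169\epsilon^2}{4(1-\epsilon)}\le44\epsilon^2 .
$$
Adding these completes the proof.
\end{proof}

\section{Optimality of the bounds for the number of losses}

In this section $T_k=t_k(B)$ and $\mathcal{T}(z)=\sum_{k\ge1}T_kz^{k-1}\in(0,\infty]$ for $z\ge0$. For $z<1$,
\begin{equation}\label{T}
\mathcal{T}(z)=\lambda\,\frac{1-\widehat B(s)}{s},\qquad s=\lambda(1-z).
\end{equation}

\begin{lem}\label{nec}
Assume Condition (A). If $\delta<q$ is admissible from below, then $\mathcal{T}(\beta/(q-\delta))\ge1$. If $\delta$ is admissible from above, then $\mathcal{T}(\beta/(q+\delta))\le1$.
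\end{lem}

\begin{proof}
Let $\mathcal{E}(z)=\sum_{n\ge1}e_nz^{n-1}$. Relation \eqref{ren} says that $\mathcal{E}=\mathcal{T}+\mathcal{T}\mathcal{E}$ as power series. Since $\mathcal{T}(0)=q<1$, we have $\mathcal{E}=\sum_{l\ge1}\mathcal{T}^l$ near zero. All coefficients are nonnegative, so this identity holds for every $z\ge0$. Thus $\mathcal{E}(z)<\infty$ if and only if $\mathcal{T}(z)<1$. By Lemma \ref{cross}(b), the ratio $\E L_n/e_n$ lies between two positive constants.

If $g_X\le g_\delta$, the offspring mean of $X$ is at least $(q-\delta)/\beta$, because both functions equal 1 at $z=1$. Taking expectations in \eqref{two} shows that $e_n$ is at least a positive constant times $((q-\delta)/\beta)^n$. So $\mathcal{E}(\beta/(q-\delta))=\infty$, which gives the first claim.

If $g_Y\ge g_{-\delta}$, then in the same way $e_n=O(((q+\delta)/\beta)^n)$. So $\mathcal{T}(z)<1$ for $z<\beta/(q+\delta)$, and monotone convergence gives the second claim.
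\end{proof}

\begin{thm}\label{opt}
{\rm(i)} As $\epsilon\to0$, $\Delta_-(p,\epsilon)/(p\epsilon)\to1$ uniformly in $p$. This remains true if only NBU distributions $F$ are allowed.

{\rm(ii)} For all $p$ and $\epsilon$, $\Delta_+(p,\epsilon)\ge\max\{p\epsilon,\ \epsilon^2/4\}$. This remains true if only NWU distributions $F$ are allowed.
\end{thm}

\begin{proof}
(i) By Theorem \ref{bounds}, only a lower estimate is needed. Take $F$ from \eqref{shift} and put $h=pd$. Fix $\lambda>1$ and $\theta\in(0,1)$. The error terms below refer to $d\to0$ and are uniform in $p$. Since $\widehat F(s)=\e^{-sd}/(1+s(1-d))$, we have
\begin{equation}\label{exp}
\begin{aligned}
\widehat B(s)&=\frac1{1+s}-\frac{hs^2}{(1+s)^2}+O(hd),\\
\mathcal{T}(z)&=\frac{\lambda}{1+s}+\frac{h\lambda s}{(1+s)^2}+O(hd),
\end{aligned}
\end{equation}
locally uniformly in $s>0$, with $s$ and $z$ related as in \eqref{T}. For $\delta=\theta h\lambda/(1+\lambda)$ this gives
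$$
\beta=\frac1{1+\lambda}\Big(1-\frac{h\lambda^2}{1+\lambda}\Big)+O(hd),\qquad
q-\delta=\frac{\lambda}{1+\lambda}\Big(1+\frac{h\lambda}{1+\lambda}-\theta h\Big)+O(hd).
$$
At $z=\beta/(q-\delta)$ we therefore have $1+s=\lambda+h(\lambda-\theta)+O(hd)$, and
$$
\mathcal{T}(z)=1-\frac{(1-\theta)h}{\lambda}+O(hd).
$$
This is less than 1 for small $d$, whatever $p$ is. By Lemma \ref{nec}, $\delta$ is not admissible from below. Hence
$$
\liminf_{\epsilon\to0}\ \inf_p\frac{\Delta_-(p,\epsilon)}{p\epsilon}\ge\frac{\theta\lambda}{1+\lambda}.
$$
Let $\theta\to1$ and $\lambda\to\infty$.

(ii) Take $F$ from \eqref{hyper}, so that
\begin{equation}\label{Tk}
T_k=p\epsilon\Big(\frac{\lambda}{\lambda+K}\Big)^k+p(1-\epsilon)\Big(\frac{\lambda}{\lambda+\gamma}\Big)^k+(1-p)b^k .
\end{equation}
Let $\delta$ be admissible from above for all $K$ and $\lambda$, and put $z=\beta/(q+\delta)$. Then $\mathcal{T}(z)\le1$.

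Jensen's inequality gives $T_k\ge qc^{k-1}$ with $c=T_2/T_1$. So $\mathcal{T}(z)\le1$ implies $cz\le\beta$, that is, $\delta\ge T_2/T_1-T_1$. As $K\to\infty$ and then $\lambda\to\infty$, both $T_1$ and $T_2$ tend to $1-p\epsilon$. Hence $\delta\ge p\epsilon$.

By the middle term of \eqref{Tk}, finiteness of $\mathcal{T}(z)$ also requires $z\lambda/(\lambda+\gamma)<1$, that is, $\delta>(1-q)\lambda/(\lambda+\gamma)-q$. As $K\to\infty$ we have $\gamma\to1-\epsilon$ and
$$
q\to\frac{p(1-\epsilon)\lambda}{\lambda+1-\epsilon}+(1-p)b\le b=\frac{\lambda}{1+\lambda}.
$$
Therefore
$$
\delta\ge\frac{(1-b)\lambda}{\lambda+1-\epsilon}-b=\frac{\lambda(\epsilon-\lambda)}{(1+\lambda)(1+\lambda-\epsilon)} .
$$
At $\lambda=\epsilon/2$ the right side equals $\epsilon^2/(4-\epsilon^2)>\epsilon^2/4$.
\end{proof}

Theorems \ref{bounds} and \ref{opt} prove \eqref{res1} and \eqref{res2}. In particular they give the following.

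\begin{cor}
The least $C$ such that $\Delta_-(p,\epsilon)\le C\epsilon$ for all $p$ and $\epsilon$ is $C=1$, and the same holds under Condition (B) or (C). For every $\epsilon$, $\Delta_+(1,\epsilon)=\epsilon$. For fixed $p$, both $\Delta_-(p,\epsilon)/\epsilon$ and $\Delta_+(p,\epsilon)/\epsilon$ tend to $p$ as $\epsilon\to0$.
\end{cor}

\begin{rem}
If $g_X$ is only required to satisfy \eqref{loose}, one still needs $C\ge(\frac15-o(1))p$. To see this, take \eqref{shift} with $\lambda=2$. The busy period of the queue with an infinite buffer is finite with probability $\varphi$, the root in $(0,1)$ of $\widehat B(2-2z)=z$. Hence $\liminf_n\Pr\{L_n=0\}\ge\varphi$.

Suppose that $g_X(\varphi)<\varphi$. Then the iterates of $g_X$ converge on $[0,1)$ to an extinction probability smaller than $\varphi$. So does $\Pr\{\sum_{i\le X_n}\varsigma_i=0\}$, which contradicts \eqref{two}. Thus $g_X(\varphi)\ge\varphi$.

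By \eqref{exp}, $\varphi=\frac12-\frac h2+O(hd)$ and $g^*(\varphi)=\frac12-\frac{3h}4+O(hd)$. Now \eqref{loose} at $z=\varphi$ gives
$$
C\epsilon\ge\frac{\varphi-g^*(\varphi)}{1+\varphi g^*(\varphi)}=\frac h5+O(hd).
$$
\end{rem}

\section*{Appendix A: Proofs of Lemmas \ref{cross} and \ref{law}}

\begin{proof}[Proof of Lemma \ref{cross}]
(a) Couple the inputs so that $A_m\le A_m'$. By \eqref{chain}, $Q_m\le Q_m'\le n$ until $Q$ stops. Every visit of $Q$ to $n$ is thus also a visit of $Q'$.

(b) The numbers of arrivals in successive services are independent with tail $T_k=t_k(B)$, and $Q_m$ is the number of customers left by the $m$th departure. Losses occur only in steps with $Q_m=n$. If such a step starts from state $i$, the number lost is $A_m-j$, where $j=n+1-i$. Given the whole path of $Q$, these numbers are independent, with tails $T_{j+k}/T_j$. By Lemma \ref{est}(b), each lies stochastically between $\varsigma$ and $\upsilon$. Sum them and remove the conditioning.

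(c) List the accepted arrivals and the departures in order. If the system is full, the next event is a departure. Otherwise the next event is decided by an independent trial. It is an arrival with probability $q$ if a service has just begun, and with probability $c$ if a customer has just arrived during a service.

Regard an accepted customer who finds $j$ others as an individual of generation $j$. Its children are the accepted customers who find $j+1$ others before the queue length next returns to $j$. For $1\le j<n$, a first child appears with probability $c$. After each child, the queue length returns to $j+1$ through a departure and a new service begins, so a further child appears with probability $q$. Different individuals use different trials. The offspring generating function is thus $1-c+czg^*(z)=g_{q-c}(z)$. For the ancestor, the first child also appears with probability $q$, which gives $g_0$. Finally, the members of generation $n$ correspond one to one to the services during which the system fills.
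\end{proof}

\begin{proof}[Proof of Lemma \ref{law}]
Let $\pi_m=\Pr\{N_m=0\}\ge\beta$, $W_0=1$ and $W_n=(\pi_1\cdots\pi_n)^{-1}$. The chain moves down by at most one at each step. Between a start at $i$ and its first visit to $i-1$, it is a translate of the chain with parameter $n-i+1$ started at 1. So from state $i$ it reaches 0 without a subsequent step to $n$ with probability $\pi_{n-i+1}\cdots\pi_n=W_{n-i}/W_n$. The strong Markov property gives
$$
\Pr\{N_n\ge k\}=\Big(1-\frac{W_{n-1}}{W_n}\Big)\Big(1-\frac1{W_n}\Big)^{k-1}.
$$
Summing over $k$ gives $e_n=W_n-W_{n-1}$. Hence $W_n=V_n$, and \eqref{geo} follows.

Conditioning on $A_1$ and summing by parts, with $T_0=1$, we obtain
$$
V_{n-1}=\sum_{j=0}^{n-1}(T_j-T_{j+1})V_{n-j}=V_n-\sum_{j=1}^{n-1}T_je_{n+1-j}-T_nV_1 .
$$
Since $V_1=1+e_1$, this is \eqref{ren}.
\end{proof}

\section*{Appendix B: Proof of Lemma \ref{avg}}

We bound the ratios $e_{n+1}/e_n$. Monotonicity of such ratios for renewal sequences goes back to de Bruijn and Erd\H{o}s \cite{BE}. With two geometric terms, a direct argument is short.

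For $r=1$ take $c=a$. Let $r<1$, and put $(c_1,c_2)=(a,b)$ and $(\omega_1,\omega_2)=(qr,q(1-r))$. Let $e_n$ correspond to $T_k=\sum_i\omega_ic_i^{k-1}$. Equip $\mathbb{R}^2$ with the inner product $\langle x,y\rangle=\sum_i\omega_ic_ix_iy_i$, write $\mathbf{1}=(1,1)$, and define vectors $x(n)$ by
$$
x_i(n)=c_i^{n-1}+\sum_{j=1}^nc_i^{j-1}e_{n+1-j},\qquad n\ge1 .
$$
By \eqref{ren}, $e_n=\sum_i\omega_ix_i(n)$, $e_1=q/\beta$ and $x(1)=\mathbf{1}/\beta$. Also $x_i(n+1)=c_ix_i(n)+e_{n+1}$. Multiplying by $\omega_i$ and summing gives $\beta e_{n+1}=\langle\mathbf{1},x(n)\rangle$. Therefore
$$
e_{n+1}=\beta^{-2}\langle\mathbf{1},M^{n-1}\mathbf{1}\rangle,\qquad
Mx=(c_1x_1,c_2x_2)+\beta^{-1}\langle\mathbf{1},x\rangle\mathbf{1}.
$$

The operator $M$ is self-adjoint and positive definite. Let $c$ be the largest eigenvalue of $\beta M$. The trace of $\beta M$ is $\beta(a+b)+q\bar c$ and its determinant is $\beta ab$, so its characteristic polynomial is
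$$
qt(t-\bar c)-\beta(a-t)(t-b).
$$
This is nonpositive at $t=\bar c$ and positive for $t>a$. Hence $\bar c\le c\le a$, and
$$
c-\bar c=\frac{\beta(a-c)(c-b)}{qc}\le\frac{(a-b)^2}{4qb}.
$$

The spectral theorem gives $e_{n+1}\le(c/\beta)e_n$ for $n\ge2$. This also holds for $n=1$, because $e_2=(\bar c/\beta)e_1$. For the tail $qc^{k-1}$, Lemma \ref{cross}(c) gives the means $e_n'=(q/\beta)(c/\beta)^{n-1}$, $n\ge1$. Put $e_0'=1$ and $V_n'=e_0'+\dots+e_n'$. Then $e_n/e_n'$ equals 1 for $n=0,1$ and is nonincreasing in $n$. Consequently
$$
V_n\le V_n',\qquad
\frac{V_n}{e_n}=\sum_{j=0}^n\frac{e_j}{e_n}\ge\sum_{j=0}^n\frac{e_j'}{e_n'}=\frac{V_n'}{e_n'} .
$$
Both factors in \eqref{geo} are therefore at most the corresponding factors for the tail $qc^{k-1}$. This proves the lemma. \qed

\end{document}
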